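# POINTWISE UNIVERSAL CONSISTENCY OF ORTHOGONAL POLYNOMIAL ESTIMATORS: A DICHOTOMY IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an absolutely continuous reference measure can make the orthogonal polynomial density estimator consistent almost everywhere for all densities. On the real line it cannot, whatever the weight and the sequence of degrees. The reason is that Kolmogorov's divergence theorem extends to all $L_2$-convergent expansions with a Christoffel-Darboux formula. In every dimension $d\ge2$ it can, provided that observations outside a slowly growing ball are discarded. We construct a smooth positive weight on $\mathbb R^d$ whose polynomial kernels are locally asymptotic to weighted wavelet kernels. For this weight, the polynomial series of every compactly supported integrable function converges at all its Lebesgue points.

**Keywords:** Delta Estimators, Orthogonal Polynomials, Christoffel-Darboux Kernel, Almost Everywhere Convergence.

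## 1. INTRODUCTION

Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$, and let $X_1,X_2,\dots$ be independent observations with probability density $f$ relative to $\mu$. A delta estimator and its mean have the form

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),\qquad \alpha_n(f)(x)=\int K_n(x,z)f(z)\,\mu(dz).$$

We write $\lambda$ for Lebesgue measure, and $I_A$ or $I(\cdot)$ for indicators.

Suppose that $\mu$ has finite moments of all orders. Let $\Pi_m$ be the space of polynomials of total degree at most $m$, and let $Q_m(x,z)$ be the kernel of the orthogonal projection of $L_2(\mu)$ onto $\Pi_m$. The *polynomial estimator*, a projection estimator in the sense of Čencov (1962), is given by

$$K_n(x,z)=Q_{m_n}(x,z)\,I(|z|\le\rho_n),\qquad m_n\to\infty,\quad\rho_n\to\infty. \tag{1}$$

We allow $\rho_n=\infty$. Finite radii ensure that the mean exists for heavy-tailed densities. They eventually have no effect when $f$ has compact support.

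**Definition 1** ***Pointwise Universal Consistency (PUC).*** *An estimator is weakly (strongly) PUC if, for each density $f$ and $\mu$-almost every $x$, $\widehat f_n(x)\to f(x)$ in probability (almost surely).*

Vidal-Sanz (2004) studies this property for general reference measures, treating the bias $\alpha_n(f)-f$ and the variation $\widehat f_n-\alpha_n(f)$ separately. His negative example is the Fourier series estimator, whose bias diverges for some densities by the theorem of Kolmogorov (1923). The statistician, however, chooses both the reference measure and the degrees, and one may ask whether a better choice removes the obstruction.

For trigonometric series, the choice of degrees does not help (Gosselin 1958). Konyagin (2005) obtained divergence along any prescribed subsequence with $\Phi(|f|)$ integrable, whenever $\Phi(t)=o(t\log\log t)$. This is optimal up to a factor $\log\log\log\log t$ (Di Plinio 2014). Lotfi, Mirek and Yu (2026) discuss the Baire category of the divergent trigonometric series.

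For uniformly bounded orthonormal systems, Bochkarev (1975) proved divergence of the full sequence of partial sums on a set of positive measure. In that generality the set need not have full measure (see Kazarian 1992), and a subsequence may converge for all integrable functions, as with the Walsh system. For Jacobi weights, divergence can occur even in some $L_p$ with $p>1$ (Meaney 1983). These results do not cover arbitrary weights, whose polynomials need not be uniformly bounded or obey asymptotic formulas.

On the positive side, wavelet expansions converge at Lebesgue points (Kelly, Kon and Raphael 1994). Known local descriptions of polynomial kernels, by contrast, are of Fourier type. See Eichinger, Lukić and Simanek (2021) for determinate measures on the line, and Kroó and Lubinsky (2013) and Huang (2026) for several variables under regularity assumptions.

Our main result shows that the answer depends on the dimension.

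**Theorem 1** ***Dichotomy.***

1. *Let $\mu$ be a measure on $\mathbb R$ with finite moments and a nonzero absolutely continuous part. Then no estimator of the form (1) is weakly PUC.*
2. *For each $d\ge2$ there are a positive $C^\infty$ weight $w$ on $\mathbb R^d$ with finite moments, and finite radii $\rho(m)\to\infty$, with the following property. For $d\mu=w\,d\lambda$, the estimator (1) is strongly PUC whenever $m_n\to\infty$, $m_n\le n$ and $\rho_n=\rho(m_n)$.*

The weight in Part 2 is a Gaussian with narrow spikes added farther and farther from the origin. We do not decide whether a compactly supported weight can have the same property.

Section 2 proves Part 1 by extending the almost everywhere form of Konyagin's theorem to arbitrary weights. Section 3 shows that for $d\ge2$ polynomial series can imitate a wavelet series taken in any prescribed order. One order gives universal unbiasedness. Another gives a smooth positive weight for which the analogue of Carleson's theorem fails for a bounded density. Section 4 treats the variation term.

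## 2. POINTWISE DIVERGENCE ON THE REAL LINE

In this section $d=1$, and $\Omega$ is a Borel set with $\lambda(\Omega)>0$ on which $d\mu=w\,d\lambda$ and $0<w<\infty$.

**Definition 2** ***Christoffel-Darboux sequence.*** *Real Borel kernels $\{K_n\}$ form a Christoffel-Darboux sequence on $\Omega$ if each function $K_n(x,\cdot)$ is bounded and there is an integer $r$ such that, for every bounded Borel $F\subset\Omega$ with $\mu(F)<\infty$:*

1. *$K_n\in L_2(F\times F,\mu\otimes\mu)$, and the associated operators on $L_2(F,\mu)$ converge strongly to the identity;*
2. *the kernel $(x-z)K_n(x,z)$ has rank at most $r$ on $F\times F$.*

Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(t)=o(t\log\log t)$ as $t\to\infty$. Let $\mathcal D_\Phi$ be the set of densities with $\Phi(f)\in L_1(\mu)$. It is complete under the metric

$$\|f-g\|_{L_1(\mu)}+\|\Phi(f)-\Phi(g)\|_{L_1(\mu)}.$$

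Bounded densities are dense in it. Indeed, truncate $f$ at a high level, spread the lost mass over a fixed set of finite positive measure on which $f$ is bounded, and use dominated convergence.

**Theorem 2** ***Generic Divergence.*** *Let $\{K_n\}$ be a Christoffel-Darboux sequence on $\Omega$. For every $f$ in a dense $G_\delta$ subset of $\mathcal D_\Phi$, and almost every $x\in\Omega$, there is a subsequence along which*

$$|\alpha_n(f)(x)|\to\infty\qquad\text{and}\qquad|\widehat f_n(x)|\to\infty\ \text{ in probability.}$$

As in Kolmogorov's example, the divergence comes from aligning the signs in a harmonic sum. Since no formula for $K_n$ is available, we first show that the kernels must oscillate. The underlying principle, that absolutely continuous spectrum prevents certain commutators from being small, goes back to operator theory; see Voiculescu (1979).

**Lemma 1** ***Forced oscillation.*** *Every Borel $F\subset\Omega$ of positive measure contains a set $G$ of positive measure, lying in an interval of length one, on which $w$ and $1/w$ are bounded and the following holds. There are $c\in(0,1)$ and, along a subsequence, sets $A_n,B_n^+,B_n^-\subset G$ such that*

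$$\pm(x-z)K_n(x,z)\ge c\quad\text{a.e. on }A_n\times B_n^\pm, \tag{2}$$

*and, for every Borel $J\subset G$,*

$$\liminf_n\lambda(J\cap A_n)\ge c\lambda(J),\qquad\liminf_n\lambda(J\cap B_n^\pm)\ge c\lambda(J). \tag{3}$$

**Proof.**

Shrink $F$ so that it lies in an interval of length one and $w,1/w$ are bounded on it. The operators $T_n$ on $L_2(F,\lambda)$ with kernels $K_n(x,z)w(z)$ converge strongly to the identity. Their commutators with multiplication by $x$ therefore converge strongly to zero and have bounded norms. They also have rank at most $r$, so the singular value decomposition gives

$$(x-z)K_n(x,z)w(z)=u_n(x)\cdot v_n(z)\quad\text{a.e.}, \tag{4}$$

with $\{u_n\}$ and $\{v_n\}$ bounded in $L_2(F,\lambda;\mathbb R^r)$.

We apply the fundamental theorem on Young measures (Ball 1989). After passing to a subsequence, there is a measurable family $\{\sigma_x\}_{x\in F}$ of probabilities on $\mathbb R^r$, with finite second moments, such that

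$$\int_J\phi(u_n(x))\,dx\to\int_J\int\phi\,d\sigma_x\,dx \tag{5}$$

for all Borel $J\subset F$ and all continuous $\phi$ with $\phi(u)=O(1+|u|^{3/2})$. Let $\{\nu_x\}$ be the corresponding family for $\{v_n\}$, and let $\bar v(x)$ be the mean of $\nu_x$.

*Step 1) For almost every $x$, the support of $\sigma_x$ is orthogonal to $\bar v(x)$.*

Let $J$ be the intersection of $F$ with an interval with rational endpoints. Applying the commutators to $I_J$ gives $u_n\cdot\int_Jv_n\to0$ in $L_2$, and hence $u_n\cdot\int_J\bar v\to0$ in $L_2$. By (5), for almost every $x$ the support of $\sigma_x$ is orthogonal to all the vectors $\int_J\bar v$. Lebesgue's differentiation theorem gives the claim.

*Step 2) On a set of positive measure, the supports of $\sigma_x$ and $\nu_x$ are not orthogonal.*

Suppose otherwise. Let $R_x$ be the orthogonal projection onto the span of the support of $\nu_x$. This span is the range of the second moment matrix of $\nu_x$, so $R_x$ is measurable. Fix $M$ such that both second moments are at most $M^2$ on a set of positive measure. Given $\varepsilon>0$, compactness yields a subset $J$ of positive measure and an orthogonal projection $R$ with $\|R_x-R\|\le\varepsilon$ on $J$. For almost every $x\in J$,

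$$|Ru|\le\varepsilon|u|\ \text{ on }\operatorname{supp}\sigma_x,\qquad|v-Rv|\le\varepsilon|v|\ \text{ on }\operatorname{supp}\nu_x.$$

Put $Hg(x)=\mathrm{p.v.}\int_Jg(z)(x-z)^{-1}dz$. By (4), almost everywhere on $J$,

$$T_nI_J=u_n\cdot Hv_n=Ru_n\cdot Hv_n+u_n\cdot H(v_n-Rv_n).$$

The Hilbert transform is bounded on $L_{3/2}(\mathbb R)$. With norms taken in $L_{3/2}(J,\lambda)$, the Cauchy-Schwarz inequality gives

$$\int_J|T_nI_J|^{3/4}d\lambda\le C\big(\|Ru_n\|\,\|v_n\|\big)^{3/4}+C\big(\|u_n\|\,\|v_n-Rv_n\|\big)^{3/4},$$

where $C$ depends only on $r$. Letting $n\to\infty$ and using (5), we get $\lambda(J)\le2C(\varepsilon M^2)^{3/4}\lambda(J)$. This is false for small $\varepsilon$.

*Step 3) Choice of the sets.*

By Steps 1 and 2, for $x$ in a set of positive measure there is $u\in\operatorname{supp}\sigma_x$ such that $v\mapsto u\cdot v$ has $\nu_x$-mean zero but does not vanish identically on $\operatorname{supp}\nu_x$. It therefore takes both signs there. Hence there are open balls $U,V^+,V^-$ with rational centers and radii, and a rational $c>0$, such that

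$$\sigma_x(U)\ge c,\qquad\nu_x(V^\pm)\ge c,\qquad\pm u\cdot v\ge c\ \text{ on }U\times V^\pm.$$

One of these countably many choices serves for all $x$ in a set $G$ of positive measure. Take $A_n=G\cap u_n^{-1}(U)$ and $B_n^\pm=G\cap v_n^{-1}(V^\pm)$. Approximating indicators of open balls from below in (5) gives (3). Since $w$ is bounded, (4) gives (2) after decreasing $c$. ■

**Lemma 2** ***Alignment of signs.*** *Let $G$ and $c$ be as in Lemma 1. For each large integer $N$ there are densities $h^+,h^-$, sets $G_N,E_N\subset G$, and integers $n(x)\ge N^3$ for $x\in G_N$, such that:*

1. *$\lambda(G\setminus G_N)\to0$ and $\lambda(E_N)\le1/N$;*
2. *$h^\pm\le\exp(N^3)\,I_{E_N}$;*
3. *for $x\in G_N$ and $n=n(x)$, we have $\pm K_n(x,\cdot)\ge0$ a.e. on $\{h^\pm>0\}$, and*

$$\int\min\{K_n(x,z),N\}\,h^+(z)\,\mu(dz)\ge c\log N. \tag{6}$$

**Proof.**

Divide a unit interval containing $G$ into $N$ equal cells, numbered from left to right. Call a cell active if it meets $G$ in Lebesgue measure at least $N^{-2}$. The inactive cells contain a part of $G$ of measure at most $1/N$. In the active cell $j$, let $J_j$ be the leftmost portion of $G$ of measure $N^{-2}$, and let $U_j$ be the remaining portion. Put $E_N=\bigcup_jJ_j$, and start with $J_j^+=J_j^-=J_j$.

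For each active $i$ in turn, perform the following operation $N$ times.

- By (3), choose $n\ge N^3$ such that each of $A_n,B_n^+,B_n^-$ occupies a fraction at least $c/2$ of each current set $U_j,J_j^+,J_j^-$.
- Put $n(x)=n$ on $U_i\cap A_n$, and remove these points from $U_i$.
- Replace $J_j^\pm$ by $J_j^\pm\cap B_n^\pm$ for $j\le i$, and by $J_j^\pm\cap B_n^\mp$ for $j>i$.

At the end, $n(x)$ is defined on $G$ except for a set of measure at most $1/N+(1-c/2)^N$. Moreover $\lambda(J_j^\pm)\ge N^{-2}(c/2)^{N^2}$. Let $h^\pm$ be the density that is constant on each $J_j^\pm$, gives these sets equal probabilities, and vanishes elsewhere. Statement 2 holds for large $N$.

For $x$ in the original $U_i$ and $z\in J_j$, the difference $x-z$ is positive if $j\le i$ and negative if $j>i$. Thus, for almost every $x$ at which $n(x)$ is defined, (2) gives

$$\pm K_{n(x)}(x,z)\ge\frac c{|x-z|}\quad\text{for a.e. }z\in\bigcup_jJ_j^\pm.$$

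For almost every $z\in J_j^+$ and every $y$ in the same cell, it follows that $\min\{K_{n(x)}(x,z),N\}\ge c/(|x-y|+2/N)$. Each $J_j^+$ has probability at least $1/N$, the length of a cell. Hence the integral in (6) is at least

$$c\int_{\text{active cells}}\frac{dy}{|x-y|+2/N}\ \ge\ c\int_G\frac{dy}{|x-y|+2/N}-\frac c2.$$

At every density point of $G$, the last integral is $(2+o(1))\log N$. So (6) holds outside a set whose measure tends to zero. ■

**Proof of Theorem 2.**

Fix $G$ as in Lemma 1. For an integer $l\ge1$ define

$$\Theta_l(f)=\int_G\inf_{n\ge l}\Big[\Pr\nolimits_f\big(|\widehat f_n(x)|\le l\big)+I\big(|\alpha_n(f)(x)|\le l\big)\Big]dx. \tag{7}$$

For fixed $n$ and $x$, both the probability and $\alpha_n(f)(x)$ are continuous in $f$ for the $L_1(\mu)$ norm. The integrand is therefore upper semicontinuous in $f$, and by Fatou's lemma so is $\Theta_l$. Thus $\{\Theta_l<\varepsilon\}$ is open in $\mathcal D_\Phi$. We show that it is dense.

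Fix a bounded $g\in\mathcal D_\Phi$ and an integer $k$ with $3/(k+1)<\varepsilon$. For large $N$, put $\delta=4lk/(c\log N)$ and

$$f^s=(1-\delta)g+\delta\Big[\frac skh^++\Big(1-\frac sk\Big)h^-\Big],\qquad s=0,\dots,k.$$

*Step 1) Each $f^s$ tends to $g$ in $\mathcal D_\Phi$ as $N\to\infty$.*

Clearly $\|f^s-g\|_{L_1(\mu)}\le2\delta$. Off $E_N$ we have $f^s=(1-\delta)g$, and dominated convergence applies to $\Phi(f^s)-\Phi(g)$. Also $\mu(E_N)=O(1/N)$, so $\int_{E_N}\Phi(g)\,d\mu\to0$. Finally, $f^s\le\exp(N^3)$ for large $N$. Hence for every $\eta>0$ there is $C_\eta$ such that

$$\int_{E_N}\Phi(f^s)\,d\mu\le C_\eta\,\mu(E_N)+3\eta\log N\,\big(\|g\|_\infty\mu(E_N)+\delta\big)\to\frac{12\eta lk}c.$$

Since $\eta$ is arbitrary, the claim follows.

*Step 2) For large $N$, some $f^s$ satisfies $\Theta_l(f^s)<\varepsilon$.*

Take independent variables $Y_i,Z_i^+,Z_i^-,\xi_i$. The first three have densities $g,h^+,h^-$. The variable $\xi_i$ equals $0$ with probability $1-\delta$, and each of $1,\dots,k$ with probability $\delta/k$. Set $X_i^s=Y_i$ if $\xi_i=0$, $X_i^s=Z_i^+$ if $1\le\xi_i\le s$, and $X_i^s=Z_i^-$ if $\xi_i>s$. This is a sample from $f^s$.

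For $x\in G_N$ and $n=n(x)$, the corresponding estimators satisfy, almost surely,

$$\widehat f_n^{\,s}(x)-\widehat f_n^{\,s-1}(x)\ge\frac1n\sum_{i=1}^nI(\xi_i=s)\min\{K_n(x,Z_i^+),N\}.$$

By Lemma 2, the right side has mean at least $4l$ and variance at most $N^2/n\le1/N$. By Chebyshev's inequality, all $k$ increments exceed $2l$ with probability at least $1-k/N$. On that event at most one of the $k+1$ estimators lies in $[-l,l]$. Likewise, at most one of their means lies in $[-l,l]$.

Consequently the brackets in (7), evaluated at $n=n(x)$ and summed over $s$, total at most $2+k(k+1)/N\le3$. For large $N$,

$$\min_s\Theta_l(f^s)\le\frac3{k+1}+2\lambda(G\setminus G_N)<\varepsilon.$$

*Step 3) Conclusion.*

By Baire's theorem, all the $\Theta_l$ vanish on a dense $G_\delta$ set. For $f$ in this set, the required subsequence exists at almost every $x\in G$. A maximal disjoint family of sets $G$ as in Lemma 1 is countable, and by that lemma it covers $\Omega$ up to a null set. Intersecting the corresponding $G_\delta$ sets completes the proof. ■

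**Corollary 1** ***Kolmogorov's theorem for arbitrary weights.*** *Let $\mu$ have finite moments, and let the polynomials be dense in $L_2(\mu)$, as they are when the support is compact. Let $m_n\to\infty$, and let $S$ be a bounded interval with $\lambda(S\cap\Omega)>0$. Then there is a density $f$, vanishing outside $S$ and with $\Phi(f)\in L_1(\mu)$, such that*

$$\limsup_n\Big|\int Q_{m_n}(x,z)f(z)\,\mu(dz)\Big|=\infty\quad\text{for a.e. }x\in S\cap\Omega.$$

*For almost every such $x$, the estimator (1) is unbounded in probability.*

**Proof.**

Apply Theorem 2 to the restriction of $\mu$ to $S$ and the kernels $Q_{m_n}(x,z)I_S(z)$. Condition 1 of Definition 2 follows from the density of the polynomials. Condition 2 holds with $r=2$, by the Christoffel-Darboux formula for the orthonormal polynomials $p_m$:

$$(x-z)Q_m(x,z)=a_m\big[p_{m+1}(x)p_m(z)-p_m(x)p_{m+1}(z)\big].\qquad■$$

**Proof of Theorem 1, Part 1.**

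If the polynomials are dense, use Corollary 1. Otherwise the moment problem is indeterminate, by M. Riesz's theorem, and $\sum p_m^2$ converges locally uniformly (Akhiezer 1965, Chapter 2). Then $Q_m$ converges locally uniformly. For every bounded density $f$ with compact support, the law of large numbers shows that $\widehat f_n$ converges to the projection of $f$ onto the closure of the polynomials. Such densities span a dense subspace of $L_2(\mu)$, so one of them differs from its projection. ■

**Example 1** *Let $\mu$ be a finite measure on $(-\pi,\pi)$, and let $K_n$ be the kernel of the orthogonal projection onto the trigonometric polynomials of degree at most $m_n\to\infty$. Then $(e^{ix}-e^{iz})K_n(x,z)$ has rank at most two, and hence so does $(\tan(x/2)-\tan(z/2))K_n(x,z)$. Theorem 2 applies in the variable $\tan(x/2)$. Thus no choice of weight makes the Fourier series estimator PUC.*

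**Example 2** *Let $d\mu=e^{-|x|^2}dx$ on $\mathbb R^d$. On functions of $t=|x|^2$, the kernel $Q_m$ acts as the projection onto the polynomials in $t$ of degree at most $m/2$. Apply Corollary 1 to the image of $\mu$, which is a Laguerre weight. For every sequence of degrees, some compactly supported density has unbounded partial sums almost everywhere in a ball.*

## 3. POINTWISE UNIVERSAL UNBIASEDNESS IN HIGHER DIMENSIONS

We now show that for $d\ge2$ the conclusion of Example 2 is reversed by changing the weight on a set of small measure. We begin with a perturbation result for projection kernels.

**Lemma 3** ***Stability of projection kernels.*** *Let $\{\psi_k\}$ be an orthonormal basis of a real space $L_2(\nu)$ on $\mathbb R^d$. Let $T$ be a bounded invertible operator with $T\psi_k=\psi_k+e_k$, where all $\psi_k$ and $e_k$ are continuous. For finite sets $\Lambda_m\uparrow\mathbb N$, let $P_m$ and $\widetilde P_m$ be the orthogonal projections onto the spans of $\{\psi_k\}_{k\in\Lambda_m}$ and $\{T\psi_k\}_{k\in\Lambda_m}$. For a compact $B\subset\operatorname{supp}\nu$, put*

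$$a_k=\sup_B|\psi_k|,\qquad s_{k,m}=\sup_B|e_k-P_me_k|.$$

*Assume that $\lim_ms_{k,m}=0$ for each $k$, and that*

$$\sum_k\Big[(1+a_k)\sup_ms_{k,m}+a_k\|e_k\|_2\Big]<\infty. \tag{8}$$

*Then the kernel of $\widetilde P_m-P_m$ tends to zero uniformly on $B\times B$.*

**Proof.**

Drop the index $m$ from the projections, and put $\Delta=\widetilde P-P$. For $g\in L_2(\nu)$ we have $\widetilde Pg=\sum_{k\in\Lambda_m}c_kT\psi_k$, with $|c_k|\le\|T^{-1}\|\,\|g\|_2$. Also $(\mathrm{Id}-\widetilde P)\psi_k=-(\mathrm{Id}-\widetilde P)e_k$ for $k\in\Lambda_m$. Since $\Delta=(\mathrm{Id}-P)\widetilde P-P(\mathrm{Id}-\widetilde P)$,

$$\Delta g=\sum_{k\in\Lambda_m}c_k(e_k-Pe_k)+\sum_{k\in\Lambda_m}\langle g,e_k-\widetilde Pe_k\rangle\,\psi_k. \tag{9}$$

As $T$ is onto, $\widetilde P_m\to\mathrm{Id}$ strongly. By (8) and dominated convergence,

$$\eta_m:=\sup_{x\in B}\|\Delta(x,\cdot)\|_2\le\|T^{-1}\|\sum_ks_{k,m}+\sum_ka_k\|e_k-\widetilde Pe_k\|_2\to0.$$

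The identity $\widetilde P^2=\widetilde P$ gives $\Delta=P\Delta+\Delta P+\Delta^2$. On $B\times B$, the kernel of $\Delta^2$ is bounded by $\eta_m^2$. The operator $P\Delta$ is the second sum in (9), and $e_k-\widetilde Pe_k=(e_k-Pe_k)-\Delta e_k$. Its kernel is therefore bounded on $B\times B$ by

$$\sum_ka_k\big(s_{k,m}+\eta_m\|e_k\|_2\big)\to0.$$

The kernel of $\Delta P$ is the transpose of that of $P\Delta$. ■

As a first application, we show that absolute continuity in Part 1 of Theorem 1 cannot be weakened to the absence of atoms.

**Example 3** *Start with a unit mass at $0$, the interval $E_1=[-1,1]$, and $q_1=\psi_1=1$. At step $k$ there are $k$ atoms, and $E_k$ is a union of disjoint closed intervals centered at them. Let $p$ be the monic polynomial with these atoms as roots. Split an atom $y$ of largest mass $2^{-j}$ into equal atoms at $y\pm t$. Let $\psi_{k+1}$ equal $\pm2^{j/2}$ near $y\pm t$ and zero near the other atoms, and put $q_{k+1}=2^{j/2}p/(tp'(y))$. Choose $t$, and then the intervals forming $E_{k+1}\subset E_k$, so small that their lengths are below $1/k$ and $|q_{k+1}-\psi_{k+1}|\le4^{-k}$ on $E_{k+1}$.*

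*The limit measure $\mu$ on $\bigcap E_k$ has no atoms, and $\{\psi_k\}$ is its Haar basis, with $|\psi_k|\le\sqrt k$. Haar projections contract the supremum norm, so Lemma 3 applies to $T\psi_k=q_k$. Thus $Q_m$ differs from the Haar kernel by $o(1)$, uniformly on the support. The bias tends to zero almost everywhere by martingale convergence. Since $Q_m=O(m)$ on the support, Hoeffding's inequality gives strong PUC when $m_n^2\log n/n\to0$.*

From now on, fix a real orthonormal basis of $L_2(\mathbb R^d,\lambda)$ formed by compactly supported $C^1$ tensor product wavelets (Daubechies 1992). It consists of the integer translates of the scaling function, counted in level $0$, and the wavelets of levels $j\ge0$. For a closed ball $B$, let $B'$ be a concentric ball containing every support that meets $B$. We use two standard properties.

- **(W1)** Every ball contains the supports of infinitely many basis elements.
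- **(W2)** The expansion of any $e\in C^1(\mathbb R^d)$ converges to $e$ uniformly on $B$, in any order. The sum of the absolute values of its terms is at most $C\|e\|_{C^1(B')}$ on $B$.

Property (W2) holds because the wavelets have mean zero, so that level $j$ contributes at most $C2^{-j}\|e\|_{C^1(B')}$.

**Theorem 3** ***Polynomial Kernels that Imitate Wavelets.*** *Let $d\ge2$ and $\varepsilon>0$. Let $\{\psi_k\}_{k\ge1}$ be any enumeration of this basis, and put $W_k(x,z)=\sum_{i\le k}\psi_i(x)\psi_i(z)$. There is a positive $C^\infty$ weight $w$ such that, for $d\mu=w\,d\lambda$:*

1. *$w(x)=e^{-|x|^2}$ outside a set of Lebesgue measure less than $\varepsilon$;*
2. *$\mu$ has finite moments, and the polynomials are dense in $L_2(\mu)$;*
3. *there are integers $\kappa(m)\to\infty$, with $\kappa(m+1)-\kappa(m)\in\{0,1\}$, such that, uniformly on bounded sets,*

$$\sqrt{w(x)w(z)}\,Q_m(x,z)-W_{\kappa(m)}(x,z)\to0\qquad\text{and}\qquad Q_m(x,z)=O(\log m). \tag{10}$$

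The idea is to approximate the next wavelet by $\sqrt w\,q$, where $q$ is a polynomial whose real zero set extends to infinity in many directions. Small masses placed far out on this set barely affect $q$ or the polynomials already treated. They do, however, carry almost all the norm of the other new polynomials. This is impossible on the line, where zero sets are finite.

**Proof.**

*Step 1) Targets and tolerances.*

Put $\omega_0(x)=e^{-|x|^2/2}$, and choose $k_0$ with $a=\langle\omega_0,\psi_{k_0}\rangle\ne0$. Every other index will be declared *principal* or *auxiliary*. Each index receives a target function $t_k$.

We set $t_{k_0}=\omega_0$, and $t_k=\psi_k$ for principal $k$. For auxiliary $k$, we take a nonnegative $C^\infty$ function $t_k$ with

$$\operatorname{supp}t_k\subset\operatorname{supp}\psi_k,\qquad\|t_k\|_2\le2,\qquad|\langle t_k,\psi_k\rangle|=1.$$

Such a function exists because the positive or the negative part of $\psi_k$ has norm at least $2^{-1/2}$.

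The supports of the auxiliary wavelets will be disjoint from each other and from that of $\psi_{k_0}$. Define $T_0$ on $L_2(\lambda)$ by $T_0\psi_k=t_k$. Then $\|T_0\|\le\|\omega_0\|_2+3$. With the indices grouped as $k_0$, auxiliary and principal, $T_0$ is block triangular. Its diagonal blocks are $a$, a diagonal operator with entries $\pm1$, and the identity. Hence

$$\|T_0^{-1}\|\le\frac1{4\gamma} \tag{11}$$

for some $\gamma>0$ that depends only on $a$ and $d$, and not on the choices made below.

For $k=k_0$ and for principal $k$, put $r_k=k$ and $\gamma_k=\gamma2^{-k}/(1+\|\psi_k\|_\infty)$. For an auxiliary index introduced at stage $m$, put $r_k=m$ and $\gamma_k=\gamma2^{-m}/\dim\Pi_m$. There will be at most $\dim\Pi_m$ such indices, so $\sum_k\gamma_k\le2\gamma$.

At the end of stage $m$ we shall have:

- a function $\omega_m$, equal to $\omega_0$ plus a nonnegative $C^\infty$ function with compact support;
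- a finite set $\Lambda_m$ and a basis $\{q_k\}_{k\in\Lambda_m}$ of $\Pi_m$;
- one *pending* principal index outside $\Lambda_m$, with a polynomial of degree greater than $m$.

For all these indices, including the pending one, we require

$$\|\omega_mq_k-t_k\|_2+\|\omega_mq_k-t_k\|_{C^1(B(0,r_k))}<\gamma_k. \tag{12}$$

Polynomials are never changed once chosen. At stage $0$, take $\Lambda_0=\{k_0\}$ and $q_{k_0}=1$, and select a pending index by the next step.

*Step 2) Selection of a pending index.*

Let $k$ be the least index outside $\Lambda_m$, and declare it principal. The ratio $\omega_m/\omega_0$ is smooth and positive, and equals one outside a compact set. The Hermite functions span a dense subspace of the Schwartz space. Thus $\psi_k\omega_0/\omega_m$ can be approximated by functions $p\,\omega_0$, with $p$ a polynomial, simultaneously in $L_2$ and in $C^1$. So some polynomial $p$ satisfies (12) in place of $q_k$.

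Choose an integer

$$D>\max\Big\{m+k,\ \deg p,\ \exp\sum_{i\le k}\|\psi_i\|_\infty^2\Big\}, \tag{13}$$

and put

$$\tau(x)=\prod_{j=1}^D(x_2-jx_1),\qquad q_k=p+\beta\tau,$$

where $\beta>0$ is so small that (12) still holds.

*Step 3) Passage from stage $m-1$ to stage $m$.*

Let $q=p+\beta\tau$ be the pending polynomial, of degree $D\ge m$. Put $Z=\{\theta\in\mathbb R^d:\tau(\theta)=0,\ \theta_1\ne0\}$. A polynomial that vanishes on $Z$ vanishes on all $D$ hyperplanes $x_2=jx_1$, so it is divisible by $\tau$. Among homogeneous polynomials of degree $m$, those vanishing on $Z$ therefore form the space $\{0\}$ if $m<D$, and $\mathbb R\tau$ if $m=D$.

By linear algebra, there are points $\theta^1,\dots,\theta^s\in Z$ and homogeneous polynomials $H_1,\dots,H_s$ of degree $m$ with

$$H_i(\theta^j)=\delta_{ij},$$

such that the $H_i$, together with $\tau$ when $m=D$, form a basis of the homogeneous polynomials of degree $m$.

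At each $\theta^i$, the polynomial $\tau$ changes sign in the direction of the second coordinate. Moreover $R^{-D}q(Rx)\to\beta\tau(x)$ locally uniformly as $R\to\infty$. By the intermediate value theorem, for large $R$ there are points $y^i=y^i(R)$ with

$$q(y^i)=0,\qquad y^i/R\to\theta^i.$$

The $\theta^i$ are distinct and nonzero. So for large $R$ the balls $B(y^i,1)$ are pairwise disjoint and avoid $B(0,m)$. They also avoid the supports of all wavelets used so far and the corresponding balls $B(0,r_k)$.

By (W1), choose unused indices $l_1,\dots,l_s$ with

$$\operatorname{supp}\psi_{l_i}\subset B(y^i,1)\cap\{|q|<1\},$$

these supports having total measure less than $\varepsilon2^{-m}$. Declare them auxiliary, and set

$$\omega_m=\omega_{m-1}+R^{1/2-m}\sum_{j=1}^st_{l_j},\qquad q_{l_i}=R^{-1/2}H_i.$$

We check (12) for large $R$. For a fixed $g\in\Pi_{m-1}$, and for the pending $q$,

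$$\|(\omega_m-\omega_{m-1})g\|_2=O(R^{-1/2}),\qquad\|(\omega_m-\omega_{m-1})q\|_2\le2sR^{1/2-m}.$$

The $C^1$ terms of the old indices do not change. Hence their finitely many strict inequalities persist. For a new index, homogeneity gives

$$\omega_mq_{l_i}-t_{l_i}=R^{-1/2}\omega_{m-1}H_i+\sum_{j=1}^s\big(H_i(\cdot/R)-\delta_{ij}\big)t_{l_j}.$$

The first term tends to zero in both norms. The sum vanishes on $B(0,m)$. It tends to zero in $L_2$, because $\|t_{l_j}\|_2\le2$ and $H_i(x/R)\to\delta_{ij}$ uniformly for $x\in B(y^j,1)$. Fix $R$ so large that (12) holds.

Let $\Lambda_m=\Lambda_{m-1}\cup\{l_1,\dots,l_s\}$. If $m=D$, also add the pending index to $\Lambda_m$, and select a new one by Step 2. In both cases $\{q_k\}_{k\in\Lambda_m}$ is a basis of $\Pi_m$.

*Step 4) The limit weight.*

Each pending index is the least unused one and is eventually absorbed, so $\Lambda_m\uparrow\mathbb N$. On every ball, $\omega_m$ is eventually independent of $m$. Hence $\omega=\lim\omega_m$ is smooth and positive, and $w=\omega^2$ satisfies Statement 1.

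By Fatou's lemma, (12) holds for $\omega$ with $\le$ in place of $<$. In particular $\omega q_k\in L_2(\lambda)$ for all $k$, so all moments are finite. Define $T\psi_k=\omega q_k$. Then $\|T-T_0\|\le2\gamma$, and $T$ is invertible by (11). This proves Statement 2.

We apply Lemma 3 with $\nu=\lambda$ and $e_k=\omega q_k-\psi_k\in C^1$. Fix a closed ball $B$. By (W2), $s_{k,m}\to0$ and $\sup_ms_{k,m}\le C\|e_k\|_{C^1(B')}$. For all but finitely many $k$, we have $B'\subset B(0,r_k)$ and one of two cases occurs.

- The index is principal. Then $e_k=\omega q_k-t_k$, and its term in (8) is $O(2^{-k})$.
- The index is auxiliary, and $\psi_k$ and $t_k$ vanish on $B'$. Then $a_k=0$ and $e_k=\omega q_k-t_k$ on $B'$, so its term is $O(\gamma_k)$.

Thus (8) holds. The projection $\widetilde P_m$ has range $\omega\Pi_m$ and kernel $\omega(x)\omega(z)Q_m(x,z)$. Therefore

$$\omega(x)\omega(z)Q_m(x,z)-P_m(x,z)\to0\quad\text{uniformly on }B\times B.$$

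Finally, let $k_1<k_2<\cdots$ be the principal indices, and let $D_1<D_2<\cdots$ be their degrees. Suppose that $D_i\le m<D_{i+1}$, with $i$ large. Then $\Lambda_m$ contains $\{1,\dots,k_{i+1}-1\}$, and all its elements greater than $k_i$ are auxiliary. Only finitely many auxiliary supports meet $B$. Hence $P_m=W_k$ on $B\times B$ for every $k$ with $k_i\le k<k_{i+1}$.

Put $\kappa(m)=\min\{k_i+m-D_i,\ k_{i+1}-1\}$ for $D_i\le m<D_{i+1}$, and $\kappa(m)=k_1$ for $m<D_1$. By (13), $D_{i+1}>D_i+k_{i+1}$, so $\kappa$ increases by steps of at most one. Again by (13), $|W_{k_i}|\le\log D_i\le\log m$. This proves (10). ■

**Corollary 2** ***Pointwise Universal Unbiasedness.*** *For $d\ge2$ there are a weight $w$ as in Theorem 3 and finite radii $\rho(m)\to\infty$ such that, for every $f\in L_1(\mu)$ and every Lebesgue point $x$ of $f$,*

$$\int_{|z|\le\rho(m)}Q_m(x,z)f(z)\,\mu(dz)\to f(x). \tag{14}$$

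*In particular, if $f$ has compact support, its orthogonal polynomial series, summed by total degree, converges at every Lebesgue point. Moreover, for large $m$,*

$$|Q_m(x,z)|\le m^{1/4}\quad\text{whenever }|x|,|z|\le\rho(m). \tag{15}$$

**Proof.**

Enumerate the basis so that the maximum of the level of $\psi_k$ and $\lceil\operatorname{dist}(0,\operatorname{supp}\psi_k)\rceil$ is nondecreasing. Each value of this maximum occurs finitely often. Let $w=\omega^2$ be given by Theorem 3.

Fix $x$. For large $k$, $W_k(x,\cdot)$ consists of all the terms of level less than some $j$, and some of the terms of level $j$, where $j\to\infty$ with $k$. The former make up the multiresolution kernel at scale $2^{-j}$. Hence $W_k(x,\cdot)$ has integral one, is bounded by $C2^{jd}$, and is supported in $B(x,C2^{-j})$. It follows that $\int W_k(x,z)g(z)\,dz\to g(x)$ whenever $x$ is a Lebesgue point of a locally integrable $g$.

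By (10), we can let $\rho(m)\to\infty$ so slowly that (15) holds and

$$\sup_{|x|,|z|\le\rho(m)}\Big|Q_m(x,z)-\frac{W_{\kappa(m)}(x,z)}{\omega(x)\omega(z)}\Big|\to0.$$

The left side of (14) then equals

$$\frac1{\omega(x)}\int W_{\kappa(m)}(x,z)f(z)\omega(z)\,dz+o(1).$$

Every Lebesgue point of $f$ is a Lebesgue point of $f\omega$, and (14) follows. ■

A different enumeration produces the opposite behavior.

**Corollary 3** ***Divergence for bounded densities.*** *For $d\ge2$ there is a weight $w$ as in Theorem 3 with the following property. For every ball $B$, some bounded density with compact support has an orthogonal polynomial series, summed by total degree, that diverges almost everywhere on $B$.*

**Proof.**

Every complete orthonormal system in $L_2[0,1]$ can be rearranged so that the series of some continuous function diverges almost everywhere (Olevskii 1975, Chapter III). Let $\varphi$ be the standard Gaussian density. Apply this theorem to $\{\psi_k/\sqrt\varphi\}$, through a measure isomorphism between $(\mathbb R^d,\varphi\,d\lambda)$ and $[0,1]$. We obtain an enumeration of the wavelets, and a bounded function $g$ whose wavelet series diverges almost everywhere.

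Let $w=\omega^2$ correspond to this enumeration, and put $f=gI_{B'}/\omega$. By (10), for $x\in B$,

$$\int Q_m(x,z)f(z)\,\mu(dz)=\frac1{\omega(x)}\int W_{\kappa(m)}(x,z)g(z)\,dz+o(1).$$

Since $\kappa$ takes every large integer value, the left side diverges almost everywhere on $B$. Now add to $f$ a smooth function with compact support that makes it nonnegative. The polynomial series of the added function converges, by (10) and (W2). Normalizing the sum gives the required density. ■

## 4. CONVERGENCE OF THE VARIATION TERM

The kernels of Corollary 2 grow so slowly that the degree may be as large as the sample size.

**Proof of Theorem 1, Part 2.**

Take $w$ and $\rho(m)$ from Corollary 2. Let $m_n\to\infty$ with $m_n\le n$, and put $\rho_n=\rho(m_n)$. Fix a density $f$ and a Lebesgue point $x$ of $f$. By (14), $\alpha_n(f)(x)\to f(x)$.

By (15), $\sup_z|K_n(x,z)|\le n^{1/4}$ for large $n$. Hoeffding's inequality then gives, for every $t>0$,

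$$\Pr\big(|\widehat f_n(x)-\alpha_n(f)(x)|>t\big)\le2\exp\big(-t^2\sqrt n/2\big).$$

These bounds are summable. By the Borel-Cantelli lemma, $\widehat f_n(x)\to f(x)$ almost surely. Since $f$ is locally Lebesgue integrable, $\mu$-almost every $x$ is a Lebesgue point. ■
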